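\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}

\title{Global optimal control of well-conditioned affine hybrid systems with randomly perturbed jump costs, in time polynomial in the dimension, the horizon and the number of digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite horizon problem behind model predictive control of continuous-time affine hybrid systems with quadratic costs is considered. Both the discrete sequence and the real-valued jump times are to be optimized globally. The state dimension is unrestricted. There are no state or input constraints along the flows, and the systems are well conditioned: the transition graph and the norms of the data are bounded, and either the jumps are controlled and costly and the system is uniformly stabilizable and detectable, or there are affine equality guards, a dwell time, and uniformly controllable and observable modes. Suppose that the jump costs are perturbed by independent random affine functions of time, of any fixed size. It is shown that an indirect algorithm then finds, with high probability, the exact optimal sequence and $L$ digits of the optimal jump times in time polynomial in the dimension, the horizon $T$ and $L$. The degree depends on the conditioning and on the size of the perturbation. Without perturbation, an error of $2^{-L}$ per unit time is reached in time $2^{O(\min\{T\log L,\,L^2\})}$ times a factor that is polynomial in the dimension and nearly linear in $T$. Under the exponential time hypothesis, this exponent is optimal up to a constant factor whenever $T$ is a power of $L$, even for five modes visited in a fixed cyclic order.
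\end{abstract}

\section{Introduction}

A hybrid system alternates between continuous flows and discrete jumps. Model predictive control (MPC) of such a system requires the repeated solution of a finite horizon problem in which the sequence of jumps, their times and the continuous input are all unknown. The direct approach \cite{BM} samples time and solves a mixed integer program. The indirect approach starts from the hybrid maximum principle (HMP) \cite{Su,SC} and keeps the jump times as real unknowns.

For affine dynamics and quadratic costs, Tavassoli \cite{Ta} reduced the HMP to one equation per jump and placed these equations inside a branch and bound search over the discrete sequences. He argued that the small number of unknowns makes this cheaper than the direct approach. Two obstacles separate that argument from a complexity guarantee. The bound on the number of visited sequences is exponential in the optimal cost, which usually grows with the horizon. Also, the jump time equations are only necessary conditions, so the correctness proof has to take the global solution of each subproblem as given.

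Other methods leave the same question open. Switching time optimization \cite{XA,SOG}, including recent real-time methods based on the HMP \cite{GZ}, is local. Moment relaxations \cite{CDH} and max-plus methods \cite{Mc} are global, but their size grows rapidly with the dimension or with the accuracy. In discrete time there are approximation guarantees for relaxed dynamic programming \cite{LR,ZHA}, and an approximation scheme for banded quadratic problems with indicator variables \cite{GHL}. In those problems the nonconvex decisions range over a finite set. We know of no earlier global method for continuous jump times whose cost is polynomial in the dimension, the horizon and the number of digits at once.

This work gives such a method under a random perturbation, and determines the complexity without it. The results concern systems with no state or input constraints along the flows that satisfy Assumption~\ref{A:1}. That assumption bounds the transition graph, the norms of the data and the relevant control margins by one constant $\kappa$, and puts no bound on the dimension. Let $T$ be the horizon, $n_b$ the bit length of the data, and $2^{-L}$ the allowed error per unit time. Below, $C$ depends only on $\kappa$.
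\begin{enumerate}
\item Let each possible jump in each unit time interval carry an independent random tariff of size $\sigma$, affine in the jump time. With probability at least $1-\eta$, the exact optimal sequence and $L$ digits of its jump times are found in time
\[
\big(2T/(\sigma\eta)\big)^{C\log(2/\sigma)}(n_b+L)^C
\]
(Theorem~\ref{TH:1}). This is polynomial for every fixed $\sigma>0$.
\item Without tariffs, time $T\,2^{C\min\{T\log L,\,L^2\}}(n_b+\log T)^C$ suffices (Theorem~\ref{TH:2}).
\item Under the exponential time hypothesis (ETH), the exponent in the second bound has the right order along every curve $T=\lceil L^a\rceil$ with rational $a>0$. Under randomized ETH, the exponent $\log(2/\sigma)$ in the first bound cannot be replaced by $o(\log(1/\sigma))$ (Theorem~\ref{TH:3}). The hard instances have a fixed order of modes, so the difficulty lies in the jump times.
\end{enumerate}

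The main idea is as follows. The influence of a jump decays exponentially, so at accuracy $2^{-D}$ the state can be replaced by the $O(D)$ neighboring jump times. A grid on these times has $2^{\Theta(D^2)}$ points, which is too many. We therefore enclose the solutions of the jump time equations on each window in boxes that become coarser toward the ends of the window. The unknown jumps outside the window then disturb each equation by no more than a constant times the local box width. With random tariffs, only $(2/\sigma)^{O(D)}$ boxes survive on average. A shortest path through them, with $D$ logarithmic in $T$, lands in the basin of attraction of the global optimum.

Several ingredients are borrowed. Exponential decay for banded systems is classical \cite{DMS}; see \cite{SAZ} for its use in optimization. The perturbation model follows smoothed analysis \cite{ST}, and the count of boxes is in the spirit of the Kac--Rice formula. Lemma~\ref{LM:iso} is a continuous analogue of the isolation arguments of \cite{BV}, and a quantitative form of the generic optimality conditions of \cite{SR}. Lemma~\ref{LM:sparse} is modeled on uniform energy estimates such as \cite{ACO}.

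Section~\ref{S:PB} states the problem, and Section~\ref{S:ALG} constructs the algorithm. Its correctness and complexity are proved in Section~\ref{S:COR}, and the lower bounds in Section~\ref{S:LB}. Section~\ref{S:RX} discusses the limits of the results. Two technical proofs are in the appendices.

\textit{Notation}: $[m..n]$ is the set of integers from $m$ to $n$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and logarithms are to base two. The letter $C$ and the constants in $O(\cdot)$ depend only on $\kappa$ and may change from line to line. Constants with a subscript are fixed. Running times count bit operations.

\section{Hybrid MPC Problem}
\label{S:PB}

\subsection{Definition of the hybrid system}

\begin{definition}
An affine hybrid system consists of a finite directed graph with modes $Q$ and transitions $\Theta$, in which loops and parallel edges are allowed, together with the equations
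\begin{align}
\dot x&=A_qx+B_qu+b_q &&\text{during a flow in } q\in Q, \label{E:flow}\\
M_ex^-+m_e&=0,\qquad x^+=R_ex^-+r_e &&\text{at a jump along } e\in\Theta. \label{E:jump}
\end{align}
Here $x\in\R^{n_x}$ and $u\in\R^{n_u}$. If $M_e$ has no rows, then there is no guard and the jump is called controlled. The initial mode $q_{ic}$ and state $x_{ic}$ are given.
\end{definition}

As in the equations solved in \cite{Ta}, a guard is imposed at the jump time only. The cost is
\begin{align*}
J&=\int_0^T l_{q(t)}(x,u)\,dt+\sum_{\text{jumps}}h_e(x^-)+h^f_{q(T)}(x(T)),\\
l_q(x,u)&=\tfrac12|u|^2+\tfrac12(x-\bar x_q)^\top W_q(x-\bar x_q)+w_q,\\
h_e(x)&=\tfrac12(x-\bar x_e)^\top W_e(x-\bar x_e)+w_e ,
\end{align*}
and $h^f_q$ has the same form as $h_e$. The weight matrices are symmetric positive semidefinite, and the constant terms are nonnegative.

\subsection{Schedules and executions}

The horizon $T$ is a positive integer, and the interval $[k-1,k]$ is called cell $k$. The time unit is chosen so that the dwell time $\delta$ is $0$ or $1$.

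\begin{definition}
A schedule is a sequence $s=(s_1,\dots,s_T)$. Each $s_k$ consists of a \emph{type}, which is a mode and a possibly empty walk starting there, and of \emph{offsets} $0\le\xi_1\le\dots\le\xi_j\le1$, one for each transition of the walk. The jumps occur at the times $k-1+\xi_i$. The first walk starts at $q_{ic}$, and each later walk starts where the previous one ends. Any two jumps are at least $\delta$ apart, and each jump is at least $\delta$ away from $0$ and $T$.
\end{definition}

An execution with schedule $s$ is an input $u\in L^2$ and a trajectory from $x_{ic}$ that satisfy (\ref{E:flow}) and (\ref{E:jump}). The least cost of such an execution is denoted by $\Phi(s)$.

\begin{assumption}
\label{A:1}
An integer $\kappa\ge2$ bounds $|Q|$, $|\Theta|$ and the norms of all matrices, vectors and scalars in the dynamics and the stage, jump and terminal costs, as well as $|x_{ic}|$. In addition, one of the following holds.
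\begin{itemize}
\item[(C)] All jumps are controlled, $\delta=0$ and $w_e\ge1/\kappa$. There are gains $K_q,Y_q$ of norm at most $\kappa$ such that each of the systems
\[
\dot x=(A_q+B_qK_q)x \qquad\text{and}\qquad \dot x=(A_q+Y_qW_q)x,
\]
with resets $x^+=R_ex^-$, has a transition matrix of norm at most $\kappa e^{-t/\kappa}$ over every portion of duration $t$ of every schedule.
\item[(G)] Guards are allowed, $\delta=1$, and the following matrices are all $\succeq I/\kappa$:
\[
M_eM_e^\top,\qquad \int_0^1e^{A_qt}B_qB_q^\top e^{A_q^\top t}dt,\qquad \int_0^1e^{A_q^\top t}W_qe^{A_qt}dt .
\]
\end{itemize}
\end{assumption}

The assumption is in force throughout. The gains need not be known. Zero gains work, for example, if $A_q+A_q^\top\preceq-2I/\kappa$ and $\|R_e\|\le1$. In both cases every schedule has an execution, and $\Phi(s)$ is attained because $J$ is strongly convex in $u$.

\subsection{The problem statement}

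Fix $\sigma\in(0,1]$. To each \emph{slot} $p=(k,j,e)$ attach two \emph{tariffs} $\pi_p^0,\pi_p^1\in[0,\sigma]$. If the $j$th jump of cell $k$ uses the transition $e$ and has offset $\xi$, then it costs an additional $\pi_p^0+\pi_p^1\xi$. Let $F(s)$ be $\Phi(s)$ plus these charges, and let $F^*=\inf_sF(s)$. The tariffs are called \emph{random} if they are independent and uniform on $[0,\sigma]$. Their binary digits are read as needed. With zero tariffs, $F=\Phi$.

\begin{problem}
\label{PB:1}
Given rational data of total bit length $n_b\ge n_x+n_u$, the horizon $T$, the tariffs and an integer $L\ge2$, find a schedule $s$ with $F(s)\le F^*+T2^{-L}$, and a number within $T2^{-L}$ of $F^*$.
\end{problem}

Once the schedule is known, the optimal continuous input follows from the linear system (\ref{E:lin}) below.

\section{Hybrid MPC Algorithm}
\label{S:ALG}

\subsection{Calculating continuous trajectories given the schedule}

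A positive jump cost bounds the total number of jumps, as observed in \cite{Ta}. We need a bound in every cell. It is proved in Appendix~\ref{AX:A}.

\begin{lemma}
\label{LM:sparse}
There is an integer $\nu\ge\kappa$, depending only on $\kappa$, such that for all tariffs every schedule with $F(s)\le F^*+1$ has at most $\nu$ jumps in each cell.
\end{lemma}

A schedule with at most $\nu$ jumps in each cell is called \emph{sparse}. From now on only types with at most $\nu$ jumps are used, and there are at most $C$ of them. For fixed types, the allowed offsets form a polytope.

Fix a sparse schedule. A cell with $j$ jumps splits into $j+1$ arcs, some of which may have length zero. Number all arcs by $i\in[1..N]$. Let $R_i,r_i,M_i,m_i,h_i$ be the data of the jump that ends arc $i$. At the end of a cell take $R_i=I$, $r_i=0$, no guard and $h_i=0$, except that $h_N$ is the terminal cost. The optimality conditions on an arc in mode $q$ are
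\begin{equation}
\label{E:ham}
u=-B_q^\top\lambda,\qquad \dot x=A_qx+B_qu+b_q,\qquad \dot\lambda=-W_q(x-\bar x_q)-A_q^\top\lambda .
\end{equation}
Write $x_i,\lambda_i$ for the values at the start of arc $i$, and $x_i^-,\lambda_i^-$ for those at its end. With $x_1=x_{ic}$ and $\lambda_{N+1}=0$, the remaining conditions are
\begin{equation}
\label{E:node}
\begin{gathered}
x_{i+1}=R_ix_i^-+r_i\quad(i<N),\qquad M_ix_i^-+m_i=0,\\
\lambda_i^-=R_i^\top\lambda_{i+1}+\nabla h_i(x_i^-)+M_i^\top\alpha_i .
\end{gathered}
\end{equation}
By convexity they are sufficient for optimality with the given schedule.

As in \cite{Ta}, the end values are eliminated by matrix exponentials. Let $z_k$ collect $(x_i,\lambda_i,\alpha_i)$ over the arcs of cell $k$, in order. Pad it to a common dimension with dummy unknowns that are set to zero. Then (\ref{E:ham}) and (\ref{E:node}) become a square system
\begin{equation}
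\label{E:lin}
\K(s)z=\beta(s).
\end{equation}
The matrix $\K$ is block tridiagonal, and block row $k$ of (\ref{E:lin}) depends only on $s_{k-1}$ and $s_k$. Moreover,
\begin{equation}
\label{E:Phi}
\Phi(s)=\sum_{k=1}^T\begin{bmatrix}z_k\\1\end{bmatrix}^\top\Gamma_k(s_k)\begin{bmatrix}z_k\\1\end{bmatrix},
\end{equation}
where the $k$th term is the cost incurred in cell $k$. For fixed types, the blocks of $\K$, $\beta$ and $\Gamma_k$ are entire functions of at most $2\nu$ offsets, with rational Taylor coefficients. Their norms are at most $C$ for complex offsets of modulus at most $2$. The next lemma is proved in Appendix~\ref{AX:B}.

\begin{lemma}
\label{LM:inv}
There is an integer $c_0\ge2$, depending only on $\kappa$, such that $\|\K(s)\|\le c_0$ and $\|\K(s)^{-1}\|\le c_0$ for every sparse $s$.
\end{lemma}

Hence $F$ is analytic near each polytope. By Lemma~\ref{LM:sparse}, optimal schedules exist and are sparse.

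The Hamiltonian $l_q+\lambda^\top\dot x$ has a constant value $H_i$ on arc $i$. This value is a quadratic function of $(x_i,\lambda_i)$ whose coefficients have norm at most $C$. After each arc is rescaled to unit length, the envelope theorem shows that $H_i$ is the derivative of $\Phi$ with respect to the duration of arc $i$. Thus, for the jump $p$ between arcs $i$ and $i+1$,
\begin{equation}
\label{E:g}
g_p(s):=\partial\Phi/\partial\xi_p=H_i-H_{i+1}.
\end{equation}
The equations $g_p=0$ are the jump time equations of \cite{Ta}.

Let $\dist(s_j,s_j')$ be $1$ if the types differ, and otherwise the largest difference between corresponding offsets.

\begin{lemma}
\label{LM:decay}
There is $\theta\in(0,1)$, depending only on $\kappa$, such that the following hold for sparse schedules.
\begin{itemize}
\item[(i)] $|F(s)-F(s')|\le C\sum_j\dist(s_j,s_j')$.
\item[(ii)] If $s_k$ and $s_k'$ have the same type, then for each jump $p$ of cell $k$,
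\[
|g_p(s)-g_p(s')|\le C\sum_j\theta^{|j-k|}\dist(s_j,s_j').
\]
\item[(iii)] On each polytope, the Hessian of $F$ has norm at most $\Lambda$ and is $\Lambda$-Lipschitz, for an integer $\Lambda=O(T^3)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{LM:inv},
\begin{equation}
\label{E:neu}
\K^{-1}=c_0^{-2}\sum_{j\ge0}\big(I-c_0^{-2}\K^\top\K\big)^j\K^\top .
\end{equation}
The $j$th term, including the prefactor, has block bandwidth $2j+1$ and norm at most $(1-c_0^{-4})^j$. So block $(k,j)$ of $\K^{-1}$ has norm at most $C\theta^{|j-k|}$, and $|z_k|\le C$. The identity $z-z'=\K^{-1}(\beta-\beta'-(\K-\K')z')$ now gives
\[
|z_k-z_k'|\le C\sum_j\theta^{|j-k|}\dist(s_j,s_j').
\]
With (\ref{E:Phi}) and (\ref{E:g}), this proves (i) and (ii). Differentiating (\ref{E:lin}) shows that each partial derivative of $z$ of order at most three has norm at most $C\sqrt T$. Those of $F$ are therefore at most $CT$. There are at most $\nu T$ offsets, and (iii) follows.
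\end{proof}

\begin{lemma}
\label{LM:poly}
For every integer $D\ge1$ there is a function $\Phi_D=\sum_k\varphi_{k,D}$ with $|\Phi_D-\Phi|\le T2^{-D}$ on sparse schedules. The term $\varphi_{k,D}$ depends only on the cells within distance $C_1D$ of $k$, where $C_1$ is a positive integer. For fixed types it is a polynomial of degree $O(D^2)$ in the offsets. It can be evaluated in time polynomial in $n_b$, $D$ and the bit length of the offsets.
\end{lemma}

\begin{proof}
Replace the blocks of $\K$, $\beta$ and $\Gamma_k$ by their Taylor polynomials of total degree $D'$. By Cauchy's estimate each block changes by at most $C2^{-D'}$. For $D'\ge C$, the truncated matrix and its inverse therefore have norm at most $2c_0$. Apply the first $D'$ terms of (\ref{E:neu}), with the truncated matrix and with $2c_0$ in place of $c_0$, to the truncated right side. The result $\tilde z$ satisfies $|\tilde z-z|\le C\sqrt T\,\theta_1^{D'}$, where $\theta_1<1$ depends only on $\kappa$.

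Define $\varphi_{k,D}$ by inserting $\tilde z_k$ and the truncated $\Gamma_k$ into the $k$th term of (\ref{E:Phi}). The total error is at most $CT\theta_1^{D'}$, so $D'=O(D)$ suffices. The vector $\tilde z_k$ involves only the cells within distance $2D'+2$ of $k$. It has degree $O(D'^2)$ and is obtained by $O(D'^2)$ block operations.
\end{proof}

Solving the truncated system also gives $F(s)$ and $g_p(s)$ to any number of digits, in time polynomial in that number, $n_b$, $T$ and the bit length of $s$.

\subsection{Enclosing the solutions of the jump time equations}

Fix a positive integer $c_1$ with $2^{1/c_1}\theta<1$. For a cell $k$ and a level $d\ge0$, consider the window $[k-d..k+d]\cap[1..T]$. Give its cell $j$ the resolution
\[
\rho(j)=2^{-\lfloor(d-|j-k|)/c_1\rfloor}.
\]

\begin{definition}
A box of level $d$ at $k$ specifies a type for each cell of the window. For each jump $p$ in a cell $j$ of the window, it also specifies an interval $I_p=[a\rho_p,(a+1)\rho_p)$ for the offset, where $\rho_p=\rho(j)$ and $a\in[0..1/\rho_p]$.
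\end{definition}

For given $k$ and $d$, each sparse schedule lies in exactly one box. Passing to level $d+1$ adds at most two cells and halves each interval at most once. So a box has at most $C^{d+1}$ \emph{children}.

A \emph{representative} of a box is a sparse schedule that has the specified types in the window, with offsets in the closures of the $I_p$. We look for one by the following rule, which ignores the tariffs. Make no jumps after the window. Before the window, follow a shortest path from $q_{ic}$ to the first mode of the window at the times $\delta,2\delta,\dots$, assigning each jump to the earliest possible cell. If this path fits, find the offsets in the window by linear programming. The rule takes polynomial time. It succeeds whenever the box contains a sparse schedule, because the prescribed prefix ends no later than any other and has fewer than $\kappa\le\nu$ jumps.

Number the jumps of a box $1,\dots,n$ in order, and let $\pi_p^1$ be the slope tariff of the slot of jump $p$. Let $\hat g_p$ be the value of $g_p$ at the representative. Compute a rational number $G_p$ within $\rho_p$ of $\hat g_p+\pi_p^1$.

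\begin{definition}
\label{D:test}
A box \emph{passes} if the rule finds a representative and $[1..n]$ can be cut into runs of consecutive jumps with the following property. For each run $U$, the intervals $I_p$, $p\in U$, have a common point, and at least one of these conditions holds:
\begin{itemize}
\item[(a)] all these intervals contain $0$, or all contain $1$;
\item[(b)] $U$ contains the first or the last jump of the box;
\item[(c)] $\big|\sum_{p\in U}G_p\big|\le C_2\sum_{p\in U}\rho_p$.
\end{itemize}
\end{definition}

The constant $C_2$ is fixed in Lemma~\ref{LM:sieve}. The runs account for jumps that are tied together by an active order or dwell time constraint. There are $O(n^2)$ possible runs, so the test takes polynomial time by dynamic programming over the cuts.

\subsection{Calculating the discrete elements}

Let $\lfloor s\rfloor_D$ be obtained from $s$ by rounding all offsets down to multiples of $2^{-D}$. It is again a schedule, since rounding is monotone, fixes the integers and commutes with integer shifts.

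A \emph{word} at $k$ assigns types, and offsets on this grid, to the cells within distance $C_1D$ of $k$. It must satisfy those conditions on a schedule that involve only these cells. Every condition on a schedule involves one cell or two adjacent cells, or holds automatically. Hence words at $1,\dots,T$ that agree on consecutive overlaps form a sparse schedule.

Given lists $\W_1,\dots,\W_T$ of words, the subroutine $\mathtt{PATH}$ forms the layered graph in which words of consecutive lists are joined when they agree on their overlap. A word at $k$ has weight $\varphi_{k,D}$ plus the tariff charges of cell $k$, computed to within $2^{-D}$. The subroutine returns the schedule given by a lightest path through all layers.

\begin{algo}[Indirect global algorithm]
\label{ALG:1}
The precision $D$, the step $\omega$ and the number of steps $n_{it}$ are specified in the proof of Theorem~\ref{TH:1}. Put $d_*=(C_1+c_1)D$.
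\begin{enumerate}
\item For each $k\in[1..T]$, start with all boxes of level $0$ at $k$. For $d=0,\dots,d_*$, discard the boxes that do not pass, and replace the others by their children if $d<d_*$.
\item A remaining box has resolution at most $2^{-D}$ within distance $C_1D$ of $k$, so it determines the rounded offsets there. If they form a word, put that word in $\W_k$.
\item Compute $\hat s=\mathtt{PATH}(\W_1,\dots,\W_T)$.
\item Let $P$ be the polytope for the types of $\hat s$. Starting from the offsets of $\hat s$, perform $n_{it}$ steps $\xi\gets\mathrm{Proj}_P(\xi-\omega\nabla F(\xi))$. Return the resulting schedule and its cost.
\end{enumerate}
\end{algo}

\section{Correctness and complexity of the algorithm}
\label{S:COR}

We first analyze the separate steps and then combine them.

\begin{lemma}
\label{LM:sieve}
For a sufficiently large $C_2$, every box that contains an optimal schedule passes, whatever the tariffs. For random tariffs, the expected number of passing boxes of level $d$ at $k$ is at most $(2/\sigma)^{C(d+1)}$.
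\end{lemma}

\begin{proof}
Let the box contain an optimal schedule $s^*$, and let $s'$ be its representative. Cut the jumps of the box into maximal runs with equal offsets in $s^*$. Consider a run $U$ that satisfies neither (a) nor (b). Its common offset lies in $(0,1)$, and the two adjacent jumps have different offsets. Their distances from the run are therefore not integers, and so exceed $\delta$. Thus the whole run can be shifted slightly in both directions, and optimality gives
\begin{equation}
\label{E:stat}
\sum_{p\in U}\big(g_p(s^*)+\pi_p^1\big)=0 .
\end{equation}
Let $p$ lie in cell $i$. For every cell $j$, inside or outside the window,
\[
\dist(s_j^*,s_j')\le2\cdot2^{(|j-k|-d)/c_1}\le2\cdot2^{|j-i|/c_1}\rho_p .
\]
Since $2^{1/c_1}\theta<1$, Lemma~\ref{LM:decay}(ii) gives $|g_p(s^*)-\hat g_p|\le C\rho_p$. With (\ref{E:stat}), this proves (c) for large $C_2$.

For the count, fix the types, the cuts, and one of the conditions (a), (b), (c) for each run. There are at most $C^{d+1}$ such choices, because $n\le\nu(2d+1)$. Let $\rho_U^{\min}$ and $\rho_U^{\max}$ be the smallest and largest resolutions in a run $U$. Dyadic intervals with a common point are nested, so a shortest one determines the others. A run thus has at most $2/\rho_U^{\min}$ choices of intervals. A run of kind (a) has at most two. There are at most two runs of kind (b), with at most $2^{d+1}$ choices each.

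Once all intervals are fixed, the numbers $\hat g_p$ are deterministic. Condition (c) then confines $\sum_{p\in U}\pi_p^1$ to a fixed interval of length at most $C|U|\rho_U^{\max}$. This event has probability at most $C|U|\rho_U^{\max}/\sigma$. Different runs use different slots, so these events are independent. Summing over the intervals bounds the expected number of boxes for the fixed choice by
\[
2^n\,4^{d+1}\prod_{U\text{ of kind (c)}}\frac{C|U|}{\sigma}\cdot\frac{\rho_U^{\max}}{\rho_U^{\min}} .
\]
If $U$ extends from cell $j$ to cell $j'$, then $\rho_U^{\max}/\rho_U^{\min}\le2^{j'-j}$. The differences $j'-j$ sum to at most $2d$ over all runs. Also $\prod_U|U|\le2^n$, and there are at most $n$ runs. The bound follows.
\end{proof}

\begin{lemma}
\label{LM:path}
Suppose that $s^*$ is optimal and each $\W_k$ contains the word of $\lfloor s^*\rfloor_D$ at $k$. Then $\mathtt{PATH}$ returns a sparse schedule $\hat s$ with $F(\hat s)\le F^*+C_3T2^{-D}$, and the weight of its path is within $C_3T2^{-D}$ of $F^*$. It takes time at most $(n_b+D+\log T)^C\sum_k|\W_k|^2$.
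\end{lemma}

\begin{proof}
By Lemma~\ref{LM:poly}, the weight of each path is within $2T2^{-D}$ of the cost of its schedule. One path gives $\lfloor s^*\rfloor_D$, whose cost is at most $F^*+CT2^{-D}$ by Lemma~\ref{LM:decay}(i). The graph has at most $\sum_k|\W_k|^2$ edges.
\end{proof}

To a sparse schedule associate a vector $y(s)\in[0,1]^{n_y}$, where $n_y=2\nu|\Theta|T$. For a slot $p$, put $(y_p^0,y_p^1)=(1,\xi)$ if it is used with offset $\xi$, and $(0,0)$ otherwise. Then $F=\Phi+\pi^\top y$. The vector $y(s)$ determines $s$, and schedules with different types have $\|y-y'\|_\infty=1$. Let $\mathcal A$ be the set of vectors $a$ for which $a^\top y$ has the form $\pm y_i$ or $y_i-y_j$ with $i\ne j$.

\begin{lemma}
\label{LM:iso}
Let the tariffs be random and $0<\gamma\le\sigma$. With probability at least $1-C_4T^2\gamma/\sigma$, the optimal schedule $s^*$ is unique, and with $y^*=y(s^*)$ every sparse $s$ satisfies
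\begin{align}
F(s)-F^*&\ge\gamma\|y(s)-y^*\|_\infty^2, \label{E:qg}\\
F(s)-F^*&\ge\gamma\,a^\top y(s)\qquad\text{for all }a\in\mathcal A\text{ with }a^\top y^*=0. \label{E:sc}
\end{align}
\end{lemma}

\begin{proof}
All minima in this proof are over sparse schedules, which form a compact space. Fix all tariffs except $\pi_i=v$, and let $\psi(v)$ be the minimum of $F$, for $v\in\R$. The function $\psi$ is concave with slopes in $[0,1]$, so $-\psi''$ is a measure of mass at most one. By the Hardy--Littlewood maximal inequality, for all $v$ outside a set of length $C\gamma$, this measure gives $[v-h,v+h]$ mass at most $h/(2\gamma)$ for every $h>0$.

At such a $v$ the function $\psi$ is differentiable, and $\psi'(v)=y_i^*$ for every minimizer. For all real $h$,
\[
F(s)+hy_i(s)\ge\psi(v+h)\ge F^*+hy_i^*-h^2/(4\gamma).
\]
Taking $h=2\gamma(y_i^*-y_i(s))$ gives $F(s)-F^*\ge\gamma(y_i(s)-y_i^*)^2$. A union bound over $i$ proves (\ref{E:qg}), and hence uniqueness, outside an event of probability $CT\gamma/\sigma$.

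Now fix $a\in\mathcal A$. Let $Z$ be the closed set of $\pi\in\R^{n_y}$ for which the minimum of $\Phi+\pi^\top y$ subject to $a^\top y\ge0$ is attained at a schedule with $a^\top y=0$. Then $Z+ta\subset Z$ for $t\ge0$. So the translates of $Z'=Z\setminus(Z+\gamma a)$ by $j\gamma a$, $j\in[0..\lfloor\sigma/\gamma\rfloor]$, are disjoint. The corresponding translates of $Z'\cap[0,\sigma]^{n_y}$ lie in a rectangular set of volume $4\sigma^{n_y}$. Hence $\pi\in Z'$ has probability at most $4\gamma/\sigma$.

If $a^\top y^*=0$, then $\pi\in Z$. If also $\pi\notin Z'$, then $\pi-\gamma a\in Z$. The minimum of $F-\gamma a^\top y$ subject to $a^\top y\ge0$ is then a value of $F$, and so is at least $F^*$. This proves (\ref{E:sc}) when $a^\top y(s)\ge0$, and the other case is trivial. Finally, $|\mathcal A|\le CT^2$.
\end{proof}

\begin{lemma}
\label{LM:local}
Suppose that (\ref{E:qg}) and (\ref{E:sc}) hold with $\gamma\le1$. Let $P$ be the polytope of $s^*$ and $\xi^*$ its vector of offsets. Put
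\[
\gamma_0=\gamma/(\nu T)^2,\qquad r_0=\gamma_0/(4\Lambda),\qquad \omega=\gamma_0/\Lambda^2 .
\]
If $\xi\in P$ and $|\xi-\xi^*|\le r_0/2$, then $\xi'=\mathrm{Proj}_P(\xi-\omega\nabla F(\xi))$ satisfies
\[
(1+\gamma_0^2/\Lambda^2)\,|\xi'-\xi^*|^2\le|\xi-\xi^*|^2 .
\]
\end{lemma}

\begin{proof}
Let $n\le\nu T$ be the number of jumps. We may assume $n\ge1$. Since $\delta\in\{0,1\}$, the polytope $P$ is described by inequalities of the forms
\[
\pm\xi_p\ge0,\qquad \pm(1-\xi_p)\ge0,\qquad \xi_{p+1}-\xi_p\ge0 .
\]
(If $\delta=1$, two jumps in one cell must have offsets $0$ and $1$.) On $P$, each left side equals $a^\top y$ for some $a\in\mathcal A$.

Let $g$ and $H$ be the gradient and Hessian of $F$ at $\xi^*$. Let $S$ be the subspace of directions that keep all constraints active at $\xi^*$ tight. Small moves along $S$ are feasible in both directions, so (\ref{E:qg}) gives $v^\top Hv\ge2\gamma_0|v|^2$ for $v\in S$.

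For an arbitrary $\xi\in P$ put $v=\xi-\xi^*$, and let $v_\perp$ be its component orthogonal to $S$. Let $\varsigma$ be the largest slack at $\xi$ of a constraint active at $\xi^*$, or zero if there is none. Applying (\ref{E:sc}) along the segment from $\xi^*$ to $\xi$ gives $g^\top v\ge\gamma\varsigma$. The active difference constraints tie consecutive coordinates into groups. In each group the entries of $v$ are within $n\varsigma$ of each other, and within $n\varsigma$ of zero if the group has an active bound. Hence $|v_\perp|\le n^{3/2}\varsigma$, and $g^\top v\ge\gamma_0|v_\perp|$.

The bound on $S$ and $\gamma_0\le\Lambda$ give $v^\top Hv\ge2\gamma_0|v|^2-4\Lambda|v||v_\perp|$. Therefore, whenever $|v|\le r_0$,
\begin{equation}
\label{E:mono}
\nabla F(\xi)^\top v\ge g^\top v+v^\top Hv-\Lambda|v|^3\ge\gamma_0|v|^2 .
\end{equation}
The iteration map fixes $\xi^*$ and is $2$-Lipschitz. So if $|v|\le r_0/2$, then (\ref{E:mono}) applies to $v'=\xi'-\xi^*$. The projection satisfies $(\xi-\xi')^\top v'\ge\omega\nabla F(\xi)^\top v'$, and thus
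\begin{align*}
|v|^2&\ge|v'|^2+2\omega\big(\gamma_0|v'|^2-\Lambda|\xi-\xi'||v'|\big)+|\xi-\xi'|^2\\
&\ge(1+2\omega\gamma_0-\omega^2\Lambda^2)|v'|^2=(1+\gamma_0^2/\Lambda^2)|v'|^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Random tariffs}

\begin{theorem}
\label{TH:1}
Consider any instance that satisfies Assumption~\ref{A:1}, with random tariffs of size $\sigma\in(0,1]$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, the following holds for every $L$. The optimal schedule is unique, and Algorithm~\ref{ALG:1} solves Problem~\ref{PB:1} in time
\[
\Big(\frac{2T}{\sigma\eta}\Big)^{C\log(2/\sigma)}(n_b+L)^C .
\]
The returned schedule has exactly the optimal sequence of transitions, and each of its jump times is within $2^{-L}$ of the optimal one. The constant $C$ depends only on $\kappa$, and not on the dimension.
\end{theorem}

\begin{proof}
We may assume $C_4\ge1$. Let $\gamma$ be the largest power of two not exceeding $\sigma\eta/(2C_4T^2)$, and define $\gamma_0,r_0,\omega$ as in Lemma~\ref{LM:local}. Let $D$ be the least positive integer with
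\[
C_3T2^{-D}\le\gamma r_0^2/(16\nu T).
\]
Then $D=O(\log(2T/(\sigma\eta)))$. Take $n_{it}=\lceil CL\Lambda^2/\gamma_0^2\rceil$ with $C$ large.

By Lemma~\ref{LM:sieve}, the boxes that contain an optimal schedule are never discarded, so Lemma~\ref{LM:path} applies. With probability at least $1-\eta/2$, the conclusion of Lemma~\ref{LM:iso} holds. In that case
\[
\|y(\hat s)-y^*\|_\infty^2\le r_0^2/(16\nu T)<1 .
\]
Hence $\hat s$ has the types of $s^*$, and its offset vector is within $r_0/4$ of $\xi^*$. By Lemma~\ref{LM:local}, step 4 reduces this distance to $2^{-L}/C$. By Lemma~\ref{LM:decay}(i), the result solves Problem~\ref{PB:1}.

Each projection is a convex quadratic program with rational data, which is solvable exactly in polynomial time \cite{KTK}. We compute the gradients to $C(L+D)$ digits and round the iterates down to the same number of digits, which keeps them in $P$. By the contraction, the accumulated error is at most $O(\Lambda^2/\gamma_0^2)$ times the error of one step. It is therefore smaller than both $r_0/4$ and $2^{-L}/C$. So step 4 takes time polynomial in $n_b$, $L$ and $T/(\sigma\eta)$.

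By Lemma~\ref{LM:sieve} and Markov's inequality, with probability at least $1-\eta/2$ the number of passing boxes over all cells and levels is at most
\[
\frac2\eta\,T(d_*+1)(2/\sigma)^{C(d_*+1)}\le\Big(\frac{2T}{\sigma\eta}\Big)^{C\log(2/\sigma)} .
\]
Each has at most $C^{d_*+1}$ children, and each test takes polynomial time. With Lemma~\ref{LM:path}, this bounds the time of steps 1 to 3. Neither of the two events depends on $L$.
\end{proof}

\subsection{The worst case}

For short horizons we use the following result of Renegar \cite{Re}. The solvability of $m$ strict or nonstrict polynomial inequalities of degree at most $d\ge2$ in $n$ real variables, with integer coefficients of bit length at most $\tau$, can be decided in time $(md)^{O(n)}\tau^{O(1)}$.

\begin{theorem}
\label{TH:2}
Under Assumption~\ref{A:1} and with zero tariffs, Problem~\ref{PB:1} can be solved deterministically in time
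\[
T\,2^{C\min\{T\log L,\;L^2\}}(n_b+\log T)^C .
\]
\end{theorem}

\begin{proof}
Let $D$ be $L$ plus a sufficiently large constant. There are at most $2^{CD^2}$ words at each cell. Running $\mathtt{PATH}$ on all of them gives the bound with $L^2$, by Lemma~\ref{LM:path}.

It remains to treat $T\log L<L^2$, in which case $T<L^2$. Enumerate the at most $C^T$ sequences of types. For each, $\Phi_D$ is a polynomial of degree $O(L^2)$ in at most $\nu T$ variables, on a polytope given by $O(T)$ inequalities. It has $2^{O(T\log L)}$ monomials. The construction in Lemma~\ref{LM:poly} expands it in time $2^{O(T\log L)}n_b^C$, and after a common denominator is cleared its coefficients have bit length $(n_b+L)^C$.

Bisection with Renegar's algorithm finds a sequence of types and an attainable bound for $\Phi_D$ that exceeds its overall minimum by at most $T2^{-D}$. Further queries fix the binary digits of the offsets one at a time. This produces $\lfloor s\rfloor_D$ for a sparse $s$ that meets the bound. Each query takes time $2^{O(T\log L)}n_b^C$. By Lemmas~\ref{LM:decay}(i) and~\ref{LM:poly}, the total error is at most $CT2^{-D}\le T2^{-L}$.
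\end{proof}

\section{Lower bounds}
\label{S:LB}

Consider systems of equations
\begin{equation}
\label{E:sat}
\mathbf A\chi=\mathbf a,\qquad \chi\in\{0,1\}^v,
\end{equation}
where $\mathbf a\in\{0,1\}^v$, and $\mathbf A\in\{0,1\}^{v\times v}$ has at most three ones in each row. ETH states that 3-SAT cannot be solved in time $2^{\epsilon n}$ on $n$ variables, for some $\epsilon>0$. By the sparsification lemma \cite{IPZ} and the linear-size reduction from 3-SAT to one-in-three satisfiability \cite{Sch}, it implies that solvability of (\ref{E:sat}) cannot be decided in time $2^{o(v)}$. Randomized ETH implies the same for bounded-error algorithms. All constants in this section are absolute. Put
\[
\Omega(t)=\int_0^t(1-e^{-\tau})^2d\tau,\qquad w_*=\frac{\Omega'(1)-\Omega(1)}5\approx0.046,\qquad J_T=\Omega'(1)T-5w_* .
\]

\begin{lemma}
\label{LM:red}
There is $c>0$ such that the following holds for all sufficiently large $L$ and $\log L\le T\le2^{L/2}$. A system (\ref{E:sat}) with $v\le c\min\{T\log L,L^2\}$ can be converted, in time polynomial in $L$, into an instance with horizon $T$ that satisfies case (C) of Assumption~\ref{A:1} with $\kappa=25$. Its graph is a directed cycle of five modes, and $B_q=0$. If (\ref{E:sat}) is solvable, then some execution with fewer than $5T$ jumps has $J\le J_T+5T2^{-L}$. Otherwise, every execution has $J>J_T+2^{-L/3}$.
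\end{lemma}

\begin{proof}
Put
\[
m=\lceil\sqrt v\,\rceil,\quad \ell=\lfloor\tfrac14\log L\rfloor,\quad n=\lceil v/\ell\rceil,\quad d=\lfloor L^{4/5}\rfloor,\quad \Delta=m+d\log d .
\]
For small $c$ and large $L$, we have $n+m\le T/2$, $(n+2)2^\ell\le d^3$ and $\Delta\le2\sqrt c\,L$.

\emph{Step 1: a recurrence with short memory.} Pad (\ref{E:sat}) with zero rows and divide it into $m$ groups of $m$ equations. Add the equations of each group with weights $1,4,\dots,4^{m-1}$. The entries of $\mathbf A\chi-\mathbf a$ are integers in $[-1,3]$, so a weighted sum vanishes only if all its terms do.

Split $\chi$ into $n$ blocks $\chi^{(i)}$ of $\ell$ bits, padding the last. The $j$th weighted equation reads $\sum_iE_{j,i}(\chi^{(i)})=0$, where the constant term is placed in block $n$. Read $j$ modulo $m$, and put $E_{j,i}=0$ for $i\notin[1..n]$. The partial sums $\varrho_i=\sum_{i'\le i}E_{i,i'}(\chi^{(i')})$ are determined by
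\begin{equation}
\label{E:rec}
\varrho_i=\varrho_{i-m}+\sum_{k=0}^{m-1}E_{i,i-k}(\chi^{(i-k)}),\qquad \varrho_i=0\quad(i\le0).
\end{equation}
The vector $\chi$ solves (\ref{E:sat}) exactly when $\varrho_i=0$ for $i\in[n..n+m-1]$. In that case $\varrho_i=0$ for all $i\ge n$, and $0\le\varrho_i<4^m$ for all $i$.

\emph{Step 2: encoding in the durations.} Call the jump that returns to the initial mode a \emph{tick}. The ticks divide $[0,T]$ into periods. Let $\tau_{i,1},\dots,\tau_{i,5}$ be the durations of the flows in period $i$, and set them to zero for $i\le0$. Interpret them by
\[
a_i=4d\,(\tau_{i,1},\tau_{i,2},\tau_{i,3}),\qquad \varrho_i=4^{m+1}\tau_{i,4}.
\]
Fix a surjection $a\mapsto(\iota(a),\chi(a))$ from $[0..d-1]^3$ onto $[0..n+1]\times\{0,1\}^\ell$ with $\iota(0)=0$. On this grid define $\iota^+=\min\{\iota+1,n+1\}$ and $f_k=E_{\iota+k,\iota}(\chi)$, and let $\zeta$ be the indicator of $\iota\ge n$. Extend $\iota,\iota^+,f_k,\zeta$ to polynomials by Lagrange interpolation in each coordinate. At tick $i$, consider the vector $\mathcal P_i$ with the six entries
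\begin{subequations}
\begin{align}
&\textstyle\prod_{j=0}^{d-1}(a_{i,l}-j)\qquad(l=1,2,3), \label{E:P1}\\
&\iota(a_i)-\iota^+(a_{i-1}), \label{E:P2}\\
&\textstyle\varrho_i-\varrho_{i-m}-\sum_{k=0}^{m-1}f_k(a_{i-k}), \label{E:P3}\\
&\zeta(a_i)\,\varrho_i . \label{E:P4}
\end{align}
\end{subequations}
These are fixed polynomials in the last $M=5(m+1)$ durations. They have degree at most $3d$, they have $O(md^3)$ monomials, and their coefficients are bounded by $2^{O(\Delta)}$.

If (\ref{E:sat}) is solvable, let $a_i$ encode the index $\min\{i,n+1\}$ and, for $i\le n$, the block $\chi^{(i)}$ of a solution. Take $\varrho_i$ from (\ref{E:rec}). Then every $\mathcal P_i$ vanishes. The first four durations of a period are at most $1/4$, so the fifth can make the period have length one.

Conversely, suppose that all durations are at most $2$ and that $|\mathcal P_i|\le\epsilon$ for $i\in[1..n+m-1]$. By (\ref{E:P1}), each coordinate of $a_i$ is within $2^d\epsilon$ of the grid. After the $a_i$ are rounded to the grid, the other entries are at most $2^{O(\Delta)}\epsilon$ in absolute value. If this is less than one, then the integers (\ref{E:P2}) vanish, and the indices are $\min\{i,n+1\}$. Summing (\ref{E:P3}) shows that each $\varrho_i$ is within $2^{O(\Delta)}\epsilon$ of the integer given by (\ref{E:rec}) for the encoded vector $\chi$. By (\ref{E:P4}), these integers are at most $2^{O(\Delta)}\epsilon$ in absolute value for $i\in[n..n+m-1]$. So there is an absolute constant $C_5$ such that $\epsilon\le2^{-C_5\Delta}$ implies that (\ref{E:sat}) is solvable.

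\emph{Step 3: a linear system that evaluates the polynomials.} Write $\tau_1,\dots,\tau_M$ for the last $M$ durations, oldest first. For each monomial $\prod_j\tau_j^{k_j}$ that occurs, introduce states $x_{j,l}$ with $j\in[1..M]$ and $l\in[0..k_j]$. In all modes let
\[
\dot x_{j,0}=-2x_{j,0},\qquad \dot x_{j,l}=-2x_{j,l}+x_{j,l-1}\quad(l\ge1).
\]
At every jump put $x_{1,0}^+=1/n_x$ and $x_{j+1,0}^+=x_{j,k_j}^-$, and reset the other states of the monomial to zero. Here $n_x$ is the total dimension, which is polynomial in $L$. Start in the state produced by $M$ jumps separated by zero durations. Just before any jump,
\[
x_{M,k_M}=\frac1{n_x}\,e^{-2\sum_j\tau_j}\prod_j\frac{\tau_j^{k_j}}{k_j!}.
\]
Hence there is a rational matrix $\mathcal O$ with $\|\mathcal O\|\le1$ such that at tick $i$
\[
\mathcal Ox^-=\upsilon\,e^{-2\sum_j\tau_j}\,\mathcal P_i ,
\]
where the scaling constant satisfies $\upsilon\ge2^{-O(\Delta)}$.

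Add one more state $x_0$, with $\dot x_0=1-x_0$ and $x_0(0)=0$. It is reset to zero at ticks and is unchanged at other jumps. Let the running state cost be $x_0^2$, and let the terminal cost be zero. Every jump costs a rational constant $w\in[w_*,w_*+2^{-L}]$, and a tick costs $|\mathcal Ox^-|^2$ in addition. Then $A_q+A_q^\top\preceq-2I$, $\|R_e\|\le1$, all norms are at most $3$, and $w\ge1/25$. So case (C) holds with zero gains.

\emph{Step 4: the cost.} With $u=0$, a period of length $t$ has running cost $\Omega(t)$. By strict convexity,
\[
\Xi(t)=\Omega(t)+5w_*-\Omega'(1)t
\]
is nonnegative, vanishes at $t=1$, and is at least $\Xi(2)>0$ for $t\ge2$. Every period except the last contains five jumps. So an execution with period lengths $t_1,t_2,\dots$ has
\[
J\ge J_T+\sum_i\Xi(t_i)+\sum_{\text{ticks}}|\mathcal Ox^-|^2 .
\]
If (\ref{E:sat}) is solvable, use $T-1$ unit periods from Step 2, followed by a unit flow. This costs at most $J_T+5T2^{-L}$.

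Conversely, let $J\le J_T+2^{-L/3}$. For large $L$ all periods have length at most $2$, so there are at least $T/2-1\ge n+m-1$ ticks. At each of them, $|\mathcal P_i|\le2^{-L/6+O(\Delta)}$. For small $c$ this is at most $2^{-C_5\Delta}$, and (\ref{E:sat}) is solvable by Step 2.
\end{proof}

\begin{theorem}
\label{TH:3}
The following hold even for instances in case (C) of Assumption~\ref{A:1} with $\kappa=25$, five modes on a directed cycle and $B_q=0$.
\begin{itemize}
\item[(i)] Assume ETH and fix a rational $a>0$. No algorithm solves Problem~\ref{PB:1} with zero tariffs and $T=\lceil L^a\rceil$ in time $2^{o(\min\{T\log L,\,L^2\})}n_b^{O(1)}$.
\item[(ii)] Assume randomized ETH. No algorithm solves Problem~\ref{PB:1} for random tariffs, with probability at least $2/3$, in time $(T/\sigma)^{o(\log(1/\sigma))}(n_b+L)^{O(1)}$ as $\sigma\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), given (\ref{E:sat}) with large $v$, take the least $L$ for which $v\le c\min\{T\log L,L^2\}$, where $T=\lceil L^a\rceil$. Then this minimum is $O(v)$, and $L$ and $n_b$ are polynomial in $v$. Since $T2^{-L}=o(2^{-L/3})$, a solution of Problem~\ref{PB:1} distinguishes the two cases of Lemma~\ref{LM:red}. This would decide (\ref{E:sat}) in time $2^{o(v)}$.

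For (ii), take $a=2$ and $\sigma=2^{-L}$, and sample the digits of the tariffs as they are read. The tariffs are nonnegative, and they add at most $10T2^{-L}$ to the execution of the solvable case. So the two cases remain distinguishable. The assumed time is $2^{o(L^2)}=2^{o(v)}$.
\end{proof}

In particular, under ETH the unperturbed problem has no algorithm polynomial in $n_b$, $T$ and the reciprocal of the error.

\section{Remarks on Extending the Results}
\label{S:RX}

\subsection{Constraints and guards}
The proofs use the linearity of (\ref{E:lin}) for a fixed schedule. They do not cover inequality constraints along the flows, or guards that force a jump at first contact. Case (G) also imposes the dwell time on the first flow, which excludes a guard that must be met immediately. No claim is made about closed-loop stability.

\subsection{The degree of the polynomial}
The constants depend on $\kappa$ and have not been optimized, and no numerical performance is claimed. Theorem~\ref{TH:3}(ii) excludes a polynomial dependence on $1/\sigma$. It leaves open whether the bound of Theorem~\ref{TH:1} can be improved to $2^{O(\log^2(2/\sigma))}$ times a polynomial whose degree does not depend on $\sigma$.

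\section{Conclusion}
For well-conditioned affine hybrid systems without constraints along the flows, the jump time equations of the indirect approach can be turned into a global method. Under random jump tariffs of any fixed size, its running time is, with high probability, polynomial in the dimension, the horizon and the number of digits. Without tariffs, the complexity has the exponent $\min\{T\log L,L^2\}$. Under ETH this order cannot be improved for horizons that are powers of $L$, even when the order of the modes is prescribed.

\appendix

\section{Proof of Lemma~\ref{LM:sparse}}
\label{AX:A}

In case (G) a cell has at most two jumps. Consider case (C), and take the optimal execution of a schedule with $F(s)\le F^*+1$. Let $\mu$ be its cost measure on $\R$. It has density $l=l_q(x,u)$ on $[0,T]$, and its atoms are the jump costs, including tariffs, and the terminal cost. Put
\[
\bar\mu(t)=\int e^{-|t-t'|/\kappa}d\mu(t'),\qquad \mu_\ell=\sup_t\frac{\mu([t,t+\ell])}{\ell}.
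\]
Write the flow as $\dot x=(A_q+Y_qW_q)x+(B_qu+b_q-Y_qW_qx)$. We have $|u|+|W_qx|\le C(1+l)$ and $|r_e|\le\kappa^2w_e$. Variation of constants therefore gives
\begin{equation}
\label{E:xb}
|x(t)|\le C(1+\bar\mu(t)).
\end{equation}

Let $t_a<t_b$ be points that are not atoms of $\mu$, with $t_a<T$ and $t_b>0$. Put $X=1+\bar\mu(t_a)+\bar\mu(t_b)$. We claim that
\begin{equation}
\label{E:ex}
\mu([t_a,t_b])\le C(t_b-t_a)+CX^3 .
\end{equation}
To prove it, we construct a competing execution. Keep everything before $t_a$. At time $t_a'=\max\{t_a,0\}$, make fewer than $\kappa$ jumps to the mode that the original execution has at $t_b$, or to its final mode if $t_b\ge T$. Such a path exists because the original execution reaches that mode. Then flow with the feedback $K_q$ until $\min\{t_b,T\}$. By (\ref{E:xb}), the new state satisfies $|x'(t)|\le C+CXe^{-(t-t_a')/\kappa}$. This part costs at most $C(t_b-t_a)+CX^2$, including the terminal cost if $t_b\ge T$.

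If $t_b<T$, continue with the original jumps and with the input $u+K_q(x'-x)$. The difference $\tilde x=x'-x$ then satisfies $|\tilde x(t)|\le CXe^{-(t-t_b)/\kappa}$. Each running, jump or terminal cost with original value $h$ increases by at most $C(1+h)(|\tilde x|+|\tilde x|^2)$, and for a jump $1+h\le Ch$. The total increase is thus at most $CX^2(1+\bar\mu(t_b))$. The slots of the retained jumps change only in the cell of $t_b$, which contains at most $C\bar\mu(t_b)$ original jumps. The competitor costs at least $F^*\ge F(s)-1$, and (\ref{E:ex}) follows.

Now take an interval of length $\ell\ge1$ that meets $[0,T]$. By Fubini's theorem, the mean of $\bar\mu$ over any interval of length $\ell$ is at most $2\kappa\mu_\ell$. Choose $t_a$ and $t_b$ in the interiors of the two adjacent intervals of length $\ell$, avoiding the atoms, so that $\bar\mu\le2\kappa\mu_\ell$ at both. Then (\ref{E:ex}) gives
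\[
\mu_\ell\le C_6+C_7(1+\mu_\ell)^3/\ell .
\]
Let $\ell_0=\max\{1,C_7(1+4C_6)^3/C_6\}$. Since $\mu_\ell\le2\mu_{2\ell}$, for $\ell\ge\ell_0$ the bound $\mu_{2\ell}\le2C_6$ implies $\mu_\ell\le2C_6$. Also $\mu_\ell\to0$ as $\ell\to\infty$, because $\mu$ is finite. Downward induction over $\ell=2^j\ell_0$ yields $\mu_{\ell_0}\le2C_6$. Each jump has mass at least $1/\kappa$, so a cell contains at most $2\kappa C_6\ell_0$ jumps. \qed

\section{Proof of Lemma~\ref{LM:inv}}
\label{AX:B}

The bound on $\K$ follows from its bounded blocks and its bandwidth. For the inverse, the dummy unknowns can be ignored. Let $z$ be arbitrary, and propagate its entries along the arcs by the homogeneous version of (\ref{E:ham}). Let $W_i$ be the Hessian of $h_i$. The entries of $\K z$ are
\begin{gather*}
d_1=x_1,\qquad d_i=x_i-R_{i-1}x_{i-1}^-\quad(i>1),\qquad e_i=M_ix_i^-,\\
f_i=\lambda_i^--R_i^\top\lambda_{i+1}-W_ix_i^--M_i^\top\alpha_i .
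\end{gather*}
On each arc, $\frac d{dt}(\lambda^\top x)=-|u|^2-x^\top W_qx$. Summing over the arcs gives
\begin{align}
\mathcal E&:=\int_0^T\big(|u|^2+x^\top W_qx\big)dt+\sum_i(x_i^-)^\top W_ix_i^- \nonumber\\
&=\sum_i\big(\lambda_i^\top d_i-f_i^\top x_i^--\alpha_i^\top e_i\big)\le C|z||\K z| . \label{E:en}
\end{align}
We show next that
\begin{equation}
\label{E:obs}
|z|^2\le C\big(\mathcal E+|\K z|^2\big).
\end{equation}
Note that $|Wx|^2\le\kappa\,x^\top Wx$ for each weight matrix $W$.

In case (C) there are no multipliers $\alpha_i$. Write
\begin{align*}
\dot x&=(A_q+Y_qW_q)x+(B_qu-Y_qW_qx),& x_{i+1}&=R_ix_i^-+d_{i+1},\\
-\dot\lambda&=(A_q+B_qK_q)^\top\lambda+(K_q^\top u+W_qx),& \lambda_i^-&=R_i^\top\lambda_{i+1}+(W_ix_i^-+f_i).
\end{align*}
The first system is exponentially stable forward in time. The second is the adjoint of an exponentially stable system, so it is stable backward in time. The squared norms of all forcing terms sum to at most $C(\mathcal E+|\K z|^2)$. Each cell has at most $\nu+1$ arcs, so variation of constants and Young's convolution inequality give (\ref{E:obs}).

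In case (G), let arc $i$ lie in cell $k$. Consider the arcs in cells $k-1$, $k$ and $k+1$ that are not separated from it by a jump. There are at most three, and their total length is between $1$ and $3$ because of the dwell time. On these arcs, $x$ differs from a solution of $\dot x=A_qx$ only through the input $B_qu$ and at most two impulses $d_j$. The observability Gramian therefore bounds $|x_i|^2$ by $C$ times the contribution of these arcs to $\mathcal E+|\K z|^2$.

Likewise, $\lambda$ differs from a solution of $\dot\lambda=-A_q^\top\lambda$ only through $W_qx$ and at most two impulses $f_j$. Since $B_q^\top\lambda=-u$, the controllability Gramian bounds $|\lambda_i|^2$ in the same way. Each arc is used boundedly often when these bounds are summed. Finally, $M_iM_i^\top\succeq I/\kappa$ gives $|\alpha_i|\le C(|x_i|+|\lambda_i|+|\lambda_{i+1}|+|f_i|)$. This proves (\ref{E:obs}).

Combining (\ref{E:en}) and (\ref{E:obs}) gives $|z|\le C|\K z|$. Since $\K$ is square, it is invertible with $\|\K^{-1}\|\le C$. \qed

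\end{document}
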